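\documentclass{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\size}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\paragraph}[1]{\textbf{#1}.}

\title{Counting $K$ Affine Regions of a One-Hidden-Layer ReLU Network\\ Takes Time $K^{\Theta(\log K)}$ under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

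\begin{document}
\maketitle

\begin{abstract}
\noindent
Stargalla, Hertrich, and Reichman distinguished six definitions of a linear region of a ReLU network. For one hidden layer and each definition, they showed that testing for more than one region takes polynomial time, whereas counting is \#P-hard. We determine the cost of testing for more than $K$ regions in such networks. For four definitions it is polynomial in $K$. For the other two, affine regions and closed connected regions, we give an algorithm with running time $K^{O(\log K)}$, and we rule out $K^{o(\log K)}$ under the Exponential Time Hypothesis (ETH), both up to polynomial factors in the size of the network. The algorithm rests on two unconditional results that hold in every input dimension. A one-hidden-layer network with $K$ affine regions is, up to an affine term, a function of at most $\log_2K$ linear forms, and it has at most $K^{(1/4+o(1))\log_2K}$ convex regions. Both the bound $\log_2 K$ and the constant $1/4$ are best possible.
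\end{abstract}

\section{Introduction}

A neural network with rectified linear unit (ReLU) activations computes a continuous piecewise linear function, and the number of its linear regions is widely used to describe how complicated this function is \cite{montufar}. Stargalla, Hertrich, and Reichman \cite{SHR} observed that the literature counts at least six different things under this name. They obtained a hierarchy $R_6\le R_5\le\dots\le R_1$, which runs from the number $R_6$ of distinct affine functions that the network uses to the number $R_1$ of its activation patterns.

For one hidden layer, they proved two results that apply to all six numbers. Whether there is more than one region can be decided in polynomial time \cite[Theorem 4.1]{SHR}, and computing the number of regions is \#P-hard \cite[Theorem 4.2]{SHR}. The hardness proof, however, uses networks whose regions can be listed efficiently, one after another. They are hard to count only because there are so many of them. This leaves a natural question: is a shallow network with \emph{few} regions easy to analyze? More precisely, how large can $K$ be before it becomes intractable to test for more than $K$ regions?

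The question is specific to one hidden layer. With two hidden layers, the test is NP-hard already for $K=1$, for each of the four definitions that depend only on the function \cite[Lemma 5.2]{SHR}. We show that for one hidden layer the answer depends on the definition, and that for $R_5$ and $R_6$ the right running time is quasi-polynomial in $K$, assuming ETH.

\subsection{Our Contributions}

All our results concern networks with one hidden layer and arbitrary input dimension. We write $\size N$ for the encoding size of a network $N$, and logarithms have base two.

\paragraph{A tight lower bound for counting few regions}
In Section~\ref{sec:lower}, we prove that under ETH no algorithm decides $R_6>K$, or $R_5>K$, in time $K^{o(\log K)}\poly(\size N)$. In particular, the affine functions used by a shallow network cannot be listed or counted in time polynomial in the sizes of the input and of the list. In Section~\ref{sec:algorithm}, we give an algorithm with running time $K^{O(\log K)}\poly(\size N)$, so the lower bound is tight up to the constant in the exponent. For $R_1,\dots,R_4$, standard enumeration takes time $K\cdot\poly(\size N)$.

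\paragraph{The limit of polynomial time}
It follows that the polynomial-time test of \cite{SHR} extends from $K=1$ to all $K\le 2^{O(\sqrt{\log\size N})}$. For $R_5$ and $R_6$, it does not extend to $K\le 2^{\omega(\sqrt{\log\size N})}$ unless ETH fails. Moreover, if $K$ is written in unary, then deciding $R_6>K$ is a problem in NP that, under ETH, is neither in P nor NP-hard.

\paragraph{Sharp comparison of the definitions}
The algorithm relies on the geometry developed in Section~\ref{sec:structure}. Output weights of both signs can cause many regions to share an affine function, and we determine how far this can go. If the hyperplanes along which the function breaks have rank $r$, then $R_6\ge 2^r$. Furthermore, the largest possible value of $R_3=R_4$ subject to $R_6\le K$, or subject to $R_5\le K$, is
\[
2^{\frac14\log^2K\,\pm\, O(\log K\log\log K)}.
\]

\subsection{Related work}

The complexity of counting regions was studied by Wang \cite{wang} and by Stargalla et al.\ \cite{SHR}. The ETH lower bounds stated in \cite[Corollary 5.5]{SHR} require two hidden layers. Cells of a hyperplane arrangement can be enumerated in polynomial time per cell \cite{avisfukuda,radacerny}, which covers the four easy definitions. The hardness of our problem is of the same intermediate kind as that of computing the VC dimension \cite{PY}.

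For general continuous piecewise linear functions on $\RR^n$, He et al.\ \cite{he} proved $R_3\le R_6!$. Zanotti \cite{zanotti} proved $R_4=O(R_6^{n+1})$ and showed that the exponent is optimal for fixed $n$. When $n$ is unrestricted, that argument gives $R_4\le R_6 2^{R_6-1}$, and we know of no earlier subexponential bound for one hidden layer. Beyond one hidden layer, exponential growth does occur. The median of $2q+1$ coordinates has $R_6=2q+1$ and $R_4=(2q+1)\binom{2q}{q}$, and two hidden layers suffice to compute it by the result of Brunck et al.\ \cite{brunck}.

Our reduction is closest to that of Froese, Grillo, Hertrich, and Stargalla \cite{froese}, who encode \textsc{Multicolored Clique} as positivity of a shallow network. From them we take the idea of testing a pair of variables by a univariate function of one linear form. We additionally have to keep the number of affine functions at $2^{O(k)}$ in dimension $k$, and to read the answer from that number without a second layer. For the first task we use weights that are nonzero around short cycles, an idea familiar from the isolation of perfect matchings \cite{FGT}. Our geometric bound uses a theorem on random sign vectors \cite{odlyzko,KKS}, in a way that resembles Zuev's count of threshold functions \cite{zuev}.

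\section{Preliminaries}\label{sec:prelim}

Let $[k]=\{1,\dots,k\}$. We call a subset of $\RR^n$ \emph{full-dimensional} if its interior is nonempty.

\paragraph{Hyperplane arrangements}
Let $\cH$ be a finite set of hyperplanes in $\RR^n$. Its \emph{cells} are the connected components of the complement of $\bigcup\cH$, and its \emph{walls} are the facets of the closed cells. The \emph{rank} of $\cH$ is the dimension of the span of its normal vectors. A \emph{flat} is a nonempty intersection of members of $\cH$, including the empty intersection $\RR^n$.

\paragraph{Networks and their normal form}
A ReLU network $N$ with one hidden layer computes
\[
f_N(x)=a_0+\sum_{i=1}^{n_1}a_i\max(0,w_i^\top x+b_i),\qquad x\in\RR^n .
\]
In algorithmic statements, all parameters are rationals written in binary. Using $\max(0,t)=(t+|t|)/2$ and collecting neurons with the same hyperplane, as in the proof of \cite[Theorem 4.1]{SHR}, we obtain in polynomial time a representation
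\begin{equation}\label{eq:normal}
f_N=g_0+\sum_{H\in\cH}a_H|\ell_H| .
\end{equation}
Here $g_0$ is affine, $\cH$ is a set of distinct hyperplanes, $\ell_H$ is an affine function with zero set $H$, and $a_H\ne0$. Crossing a wall in $H$ changes the affine function by $\pm2a_H\ell_H\neq0$. The \emph{rank} of $N$ is the rank of $\cH$.

\paragraph{Definitions of linear regions}
A \emph{piece} of a function $f$ is an affine function that agrees with $f$ on a nonempty open set. Let $\cA(f)$ be the set of pieces, and put $Z_g=\{x:f(x)=g(x)\}$ for $g\in\cA(f)$. For one hidden layer, the six definitions of \cite{SHR} take the following form.
\begin{itemize}
\item $R_1$ counts the \emph{activation regions}, which are the nonempty sets obtained by prescribing, for each neuron, either $w_i^\top x+b_i>0$ or $w_i^\top x+b_i\le0$. $R_2$ counts the full-dimensional ones.
\item $R_3$ counts \emph{convex regions} and $R_4$ counts \emph{open connected regions}. Both equal the number of cells of $\cH$ \cite[proof of Theorem 4.2]{SHR}.
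\item $R_5$ counts the \emph{closed connected regions}, which are the full-dimensional connected components of the sets $Z_g$.
\item $R_6$ counts the \emph{affine regions}, which are the sets $Z_g$ themselves. Thus $R_6=|\cA(f_N)|$.
\end{itemize}
We have $R_6\le R_5\le R_4$. We will repeatedly use that the pieces of a sum $f(x)+h(y)$ in disjoint variables are exactly the sums of a piece of $f$ and a piece of $h$.

\paragraph{Computational complexity}
We study the decision problem of \cite{SHR} with the threshold as part of the input. There is one version for each $i\in[6]$.

\textsc{$K$-region-decision}\\
\textbf{Input:} A ReLU network $N$ with one hidden layer and an integer $K\ge1$.\\
\textbf{Question:} Is $R_i(N)>K$?

The Exponential Time Hypothesis \cite{IP} asserts that, for some $\eta'>0$, 3-SAT on $n$ variables has no algorithm with running time $O(2^{\eta' n})$. By the sparsification lemma \cite{IPZ}, it implies that, for some $\eta>0$, 3-SAT with $m$ clauses has no algorithm with running time $O(2^{\eta m})$.

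\section{Comparing the definitions: one hidden layer}\label{sec:structure}

The goal of this section is to bound the number of cells in terms of the number of pieces, and to show that the resulting dimension-free bound is sharp.

\begin{theorem}\label{thm:structure}
There is an absolute constant $C\in\mathbb N$ such that every ReLU network with one hidden layer and rank $r$ satisfies
\[
R_6\ge2^r\qquad\text{and}\qquad R_4\le 2^{r+1}(r!)^2\left(\frac{R_6}{2^r}\right)^{r+C}.
\]
\end{theorem}

The first inequality is an equality for $\sum_{i=1}^r\max(0,x_i)$.

\textbf{Proof idea.}
A maximal chain of flats is surrounded by $2^r$ cells, whose pieces have the form $u_0\pm u_1\pm\dots\pm u_r$. Cancellations can make the $u_j$ linearly dependent, or even zero. We show that nevertheless there are at least $R_4/(2^rr!)$ chains for which they are independent. Each of these gives a different $r$-dimensional parallelepiped with all vertices in $\cA(f_N)$. We then bound the number of such parallelepipeds by showing that $r+C$ random vertices usually suffice to identify one.

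\subsection{From cells to cubes}

The theorem is trivial for $r=0$, so let $r\ge1$. Subtracting $g_0$ in \eqref{eq:normal} and restricting to the span of the normal vectors changes neither $R_4$ nor $R_6$. In this subsection we therefore assume $g_0=0$ and $n=r$.

For a flat $F$, let $\cH_F$ consist of the hyperplanes of $\cH$ that contain $F$. Let $c(F)$ be the number of cells of $\cH_F$, and put
\[
f_F=\sum_{H\in\cH_F}a_H|\ell_H| .
\]

\begin{definition}[Good Flag]
A pair $(F',F)$ of flats with $F'\supset F$ and $\dim F'=\dim F+1$ is \emph{good} if $f_F$ does not vanish identically on $F'$. A \emph{good flag} is a chain of flats $\RR^r=F_0\supset F_1\supset\dots\supset F_r$ in which every pair $(F_{j-1},F_j)$ is good.
\end{definition}

\begin{definition}[Cube]
Let $\cA$ be a finite subset of a real vector space. An \emph{$r$-cube in $\cA$} is a tuple $(u_0,u_1,\dots,u_r)$ of vectors such that $u_1,\dots,u_r$ are linearly independent and $u_0+\sum_{j=1}^r\sigma_ju_j\in\cA$ for all $\sigma\in\{\pm1\}^r$.
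\end{definition}

\begin{example}
The function $\frac12(|x|+|y|-|x-y|)$ appears in \cite[Section 4]{SHR}. It has six cells and five pieces, namely $0,\pm x,\pm y$. It vanishes on both coordinate axes, so the only good flag is $\RR^2\supset\{x=y\}\supset\{0\}$. The four cells along this line carry the pieces $\pm\frac12(x-y)\pm\frac12(x+y)$, which are the vertices of a $2$-cube.
\end{example}

We need an estimate for the average number of walls of a cell. Bounds of this kind are known \cite{FSTT}, and we include a proof of the version that we use.

\begin{lemma}\label{lem:walls}
Let $j\ge2$. An arrangement of rank $j$ of hyperplanes through the origin of $\RR^j$ with $c$ cells has at most $(j-1)c$ walls.
\end{lemma}
\begin{proof}
For $j=2$, the numbers of cells and walls are equal. For $j\ge3$, begin with $j$ independent hyperplanes. They form $2^j$ cells and $j2^{j-1}\le(j-1)2^j$ walls. Now insert the remaining hyperplanes one at a time.

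When $H$ is inserted, the earlier hyperplanes induce on $H$ an arrangement of rank $j-1$. If it has $c'$ cells, then by induction it has at most $(j-2)c'$ walls. The insertion increases the number of cells by $c'$ and creates $c'$ walls in $H$. It also cuts some old walls in two. Each such cut is a wall of the induced arrangement, and different old walls give different cuts. Hence the number of walls increases by at most $(j-1)c'$.
\end{proof}

\begin{lemma}\label{lem:flags}
There are at least $R_4/(2^rr!)$ good flags. In particular, a good flag exists.
\end{lemma}
\begin{proof}
We first show that every flat $F$ of codimension $j\ge1$ satisfies
\begin{equation}\label{eq:recursion}
c(F)\le 2j\sum_{F':\ (F',F)\text{ good}}c(F').
\end{equation}
For $j=1$, we have $c(F)=2$, the pair $(\RR^r,F)$ is good, and $c(\RR^r)=1$.

Let $j\ge2$. Both $\cH_F$ and $f_F$ are invariant under translations along $F$. Passing to the quotient, we view $\cH_F$ as an arrangement of rank $j$ through the origin of $\RR^j$. Each closed cell is a pointed cone with at least $j$ walls, and $f_F$ is linear on it. Call a cell a \emph{zero cell} if $f_F$ vanishes on it. Since all $a_H$ are nonzero, two zero cells never share a wall. By Lemma~\ref{lem:walls}, there are at most $(j-1)c(F)/j$ zero cells. So at least $c(F)/j$ cells are not zero cells.

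Each of these has an extreme ray on which $f_F$ is nonzero. The line spanned by this ray corresponds to a flat $F'$ for which $(F',F)$ is good. Each such line consists of two rays. Each ray lies in the closure of at most $c(F')$ cells, because it fixes the side of every hyperplane in $\cH_F\setminus\cH_{F'}$. This proves \eqref{eq:recursion}.

Iterating \eqref{eq:recursion} shows that at least $c(F)/(2^rr!)$ good flags end in any given zero-dimensional flat $F$. As $\cH$ has rank $r$, every closed cell of $\cH$ has a vertex. A zero-dimensional flat $F$ is a vertex of at most $c(F)$ closed cells. Summing over all such $F$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:flagcube}
If there are $\beta$ good flags, then $\cA(f_N)$ contains at least $2^r\beta$ different $r$-cubes.
\end{lemma}
\begin{proof}
Fix a good flag with $F_r=\{p\}$, and choose vectors $v_j$ with $F_{j-1}=F_j+\RR v_j$. The hyperplanes through $p$ are partitioned into the sets $\cH_j=\cH_{F_j}\setminus\cH_{F_{j-1}}$ for $j\in[r]$. For $H\in\cH_j$, we have $\ell_H(p+v_j)\neq0$, and $\ell_H(p+v_i)=0$ for all $i>j$. Define the affine functions
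\[
u_0=\sum_{H\not\ni p}a_H\sign(\ell_H(p))\,\ell_H,\qquad
u_j=\sum_{H\in\cH_j}a_H\sign(\ell_H(p+v_j))\,\ell_H\quad(j\in[r]).
\]
For $\sigma\in\{\pm1\}^r$ and small $\varepsilon>0$, consider the point $x_\sigma=p+\sum_{i=1}^r\sigma_i\varepsilon^{r+1-i}v_i$. If $p\notin H$, then $\ell_H$ has the same sign at $x_\sigma$ as at $p$. If $H\in\cH_j$, then
\[
\ell_H(x_\sigma)=\sum_{i\le j}\sigma_i\varepsilon^{r+1-i}\ell_H(p+v_i)
\]
has the sign of $\sigma_j\ell_H(p+v_j)$. Thus $x_\sigma$ lies in a cell, and the piece on that cell is $u_0+\sum_j\sigma_ju_j$.

The function $u_j$ vanishes on $F_j$. Since the hyperplanes of $\cH_{F_{j-1}}$ contain $p+v_j$, we also have
\[
u_j(p+v_j)=\sum_{H\in\cH_j}a_H|\ell_H(p+v_j)|=f_{F_j}(p+v_j).
\]
This number is nonzero. Indeed, $f_{F_j}(x+tv_j)=|t|f_{F_j}(p+v_j)$ for all $x\in F_j$ and $t\in\RR$, and the pair $(F_{j-1},F_j)$ is good. The matrix $(u_j(p+v_i))_{i,j\in[r]}$ is therefore triangular with nonzero diagonal. Hence $(u_0,\dots,u_r)$ is an $r$-cube, and so are all $2^r$ tuples $(u_0,\pm u_1,\dots,\pm u_r)$.

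Finally, $F_j=F_{j-1}\cap\{u_j=0\}$ for every $j$. Each of these tuples thus determines the flag, and different flags give different cubes.
\end{proof}

\subsection{Counting cubes}

A cube is determined by $r+1$ suitable vertices, so a set $\cA$ contains at most $|\cA|^{r+1}$ cubes. To gain a further factor of about $2^{r^2}$, we use the following result. The statement about the span was proved by Odlyzko \cite{odlyzko} for $p\le s-10s/\ln s$ and extended by Kahn, Koml\'os, and Szemer\'edi \cite[Corollary 4]{KKS}. Linear independence follows from the main theorem of \cite{KKS}.

\begin{theorem}[\cite{odlyzko,KKS}]\label{thm:kks}
There is a constant $C_0$ with the following property. Draw $p\le s-C_0$ vectors independently and uniformly from $\{\pm1\}^s$. With probability tending to $1$ as $s\to\infty$, uniformly in $p$, they are linearly independent and their real span contains no element of $\{\pm1\}^s$ besides these vectors and their negatives.
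\end{theorem}

\begin{lemma}\label{lem:cubes}
There is an absolute constant $C\in\mathbb N$ such that, for every $r\ge1$, a finite subset $\cA$ of a real vector space contains at most $2^{r+1}r!\,(|\cA|/2^r)^{r+C}$ different $r$-cubes.
\end{lemma}
\begin{proof}
Choose $C\ge C_0+1$ so that the probability in Theorem~\ref{thm:kks} is at least $1/2$ whenever $s\ge C$, and put $s=r+C$. Let $\one$ be the all-ones vector. Call a matrix $B\in\{\pm1\}^{s\times r}$ with columns $B_1,\dots,B_r$ \emph{rigid} if $\one,B_1,\dots,B_r$ satisfy the conclusion of Theorem~\ref{thm:kks}. Multiplying $r+1$ random sign vectors coordinatewise by the first of them preserves this conclusion. It turns the first vector into $\one$ and leaves the others independent and uniform. Hence there are at least $2^{sr-1}$ rigid matrices.

Map each pair of an $r$-cube $u$ and a rigid matrix $B$ to the tuple $y\in\cA^s$ with
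\[
y_i=u_0+\sum_{j=1}^rB_{ij}u_j\qquad(i\in[s]).
\]
We claim that every $y$ has at most $2^rr!$ preimages. For a linear functional $\varphi$, we have
\[
(\varphi(y_i))_{i\in[s]}=\varphi(u_0)\one+\sum_{j=1}^r\varphi(u_j)B_j .
\]
The values $\varphi(u_1),\dots,\varphi(u_r)$ can be prescribed freely. As $\varphi$ varies, these vectors and $\one$ therefore span the same space as $\one,B_1,\dots,B_r$. This space is thus determined by $y$. By rigidity, so is the set $\{\pm B_1,\dots,\pm B_r\}$, which leaves at most $2^rr!$ choices for $B$. Once $B$ is fixed, $y$ determines $u$, because $\one,B_1,\dots,B_r$ are linearly independent. This proves the claim.

The number $\gamma$ of cubes thus satisfies $\gamma\,2^{sr-1}\le2^rr!\,|\cA|^s$, which is the asserted bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $\gamma$ be the number of $r$-cubes in $\cA(f_N)$. Lemmas~\ref{lem:flags} and~\ref{lem:flagcube} give $R_4\le r!\,\gamma$. In particular, there is a cube, and its $2^r$ vertices are distinct pieces. Hence $R_6\ge2^r$. The bound on $R_4$ follows from Lemma~\ref{lem:cubes}.
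\end{proof}

\subsection{A matching construction}

Two additional neurons make every affine region connected. This will let us treat $R_5$ and $R_6$ together, both here and in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:connect}
Let $f:\RR^n\to\RR$ be continuous and piecewise linear, and let
\[
\hat f(x,z_1,z_2)=f(x)+\max(0,z_1)-\max(0,z_2).
\]
Then $R_5(\hat f)=R_6(\hat f)=4R_6(f)$.
\end{lemma}
\begin{proof}
The pieces of $\hat f$ are the functions $g(x)+\theta_1z_1-\theta_2z_2$ with $g\in\cA(f)$ and $\theta_1,\theta_2\in\{0,1\}$. It remains to show that the set on which $\hat f$ equals such a piece is connected. Write $t^+=\max(0,t)$ and $d=g-f$. Since $t^+-t=(-t)^+$, reflecting the coordinates $z_i$ with $\theta_i=1$ turns this set into
\[
Z=\{(x,z_1,z_2):z_1^+-z_2^+=d(x)\}.
\]
Start at any point of $Z$ and keep $x$ fixed. Move $(z_1,z_2)$ along a segment to $(z_1^+,z_2^+)$, and then decrease both coordinates at the same rate until one is zero. This path stays in $Z$ and ends on the graph of the continuous map $x\mapsto(d(x)^+,(-d(x))^+)$. That graph is a connected subset of $Z$, so $Z$ is connected.
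\end{proof}

\begin{theorem}\label{thm:extremal}
For $i\in\{5,6\}$, let $\mu_i(K)$ be the maximum of $R_4$ over all ReLU networks with one hidden layer, any input dimension, and $R_i\le K$. Then, as $K\to\infty$,
\[
\log\mu_i(K)=\tfrac14\log^2K\pm O(\log K\log\log K).
\]
\end{theorem}
\begin{proof}
Put $L=\log K$. Since $R_6\le R_5$, we have $\mu_5(K)\le\mu_6(K)$. If $R_6\le K$, then Theorem~\ref{thm:structure} gives $r\le L$ and
\[
\log R_4\le (r+C)(L-r)+O(L\log L)\le \tfrac14L^2+O(L\log L).
\]
For the lower bound we place a zigzag function on each coordinate, a familiar way to produce many regions \cite{montufar,zanotti}. Let
\[
f(x)=\sum_{i=1}^n\sum_{j=1}^{M-1}(-1)^{j+1}\max(0,x_i-j).
\]
The arrangement is a grid with $M^n$ cells. Each inner sum has slopes in $\{0,1\}$. The constant terms $0,-1,1,-2,2,\dots$ of its pieces form a set of $M$ consecutive integers. The pieces of $f$ therefore have at most $2^n$ gradients and at most $nM$ constant terms. By Lemma~\ref{lem:connect}, $R_5(\hat f)\le n2^{n+2}M$, while $R_4(\hat f)=4M^n$. The choice $n=\lfloor L/2\rfloor$ and $M=\lfloor K/(n2^{n+2})\rfloor$ gives $R_5(\hat f)\le K$ and $\log R_4(\hat f)\ge \frac14L^2-O(L\log L)$.
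\end{proof}

\section{Counting regions: a quasi-polynomial algorithm}\label{sec:algorithm}

Theorem~\ref{thm:structure} tells us when an enumeration of the cells may stop: once there are too many cells, there must be more than $K$ pieces, even if we have not seen them yet.

\begin{theorem}\label{thm:algorithm}
For ReLU networks with one hidden layer, \textsc{$K$-region-decision} can be solved
\begin{enumerate}
\item[(a)] in time $K\cdot\poly(\size N)$ for $R_1,R_2,R_3,R_4$, and
\item[(b)] in time $K^{(1/4+o(1))\log K}\poly(\size N)$ for $R_5$ and $R_6$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is standard incremental enumeration \cite{radacerny}. Insert the hyperplanes of $\cH$ one at a time and maintain the list of sign vectors of the cells, testing both extensions of each vector by linear programming. The list never shrinks. For any bound $T\geq 1$, we can thus in time $T\cdot\poly(\size N)$ either list all cells or conclude that there are more than $T$. Taking $T=K$ settles $R_3$ and $R_4$. For $R_1$ and $R_2$, insert the neurons instead, and test the sets of partial activation patterns for being nonempty or full-dimensional, respectively \cite[Lemma 6.3]{SHR}.

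For part (b), compute the rank $r$. If $2^r>K$, then $R_5\ge R_6>K$ by Theorem~\ref{thm:structure}. Otherwise, run the enumeration with
\[
T=2^{r+1}(r!)^2(K/2^r)^{r+C}\le K^{(1/4+o(1))\log K}.
\]
If there are more than $T$ cells, then again $R_5\ge R_6>K$. If not, we compute the piece of each cell from \eqref{eq:normal} and remove duplicates. This gives $R_6$. It remains to compute $R_5$ in the case $R_6\le K$.

Fix a piece $g$. For each cell $D$, the set $\overline D\cap Z_g$ is a polyhedron that we can write down explicitly. Form a graph whose nodes are the cells for which this polyhedron is nonempty. Join $D$ and $D'$ if their sign vectors differ in exactly one position and $\overline D\cap\overline{D'}\cap Z_g\ne\emptyset$. Each node has at most $|\cH|$ candidate neighbors, so the graph can be built in time $T\cdot\poly(\size N)$.

We claim that the components of this graph correspond to the components of $Z_g$. The set $Z_g$ is the union of the finitely many closed convex sets $\overline D\cap Z_g$. So it suffices to show that any two cells $D,D'$ with a common point $x\in\overline D\cap\overline{D'}\cap Z_g$ are joined by a path in the graph. Take a ball around $x$ that meets only those hyperplanes of $\cH$ that contain $x$. A generic segment from $D$ to $D'$ in this ball crosses one hyperplane at a time, and every cell that it visits has $x$ in its closure. This is the required path.

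A component of $Z_g$ is full-dimensional exactly if it contains a cell with piece $g$. Counting these components for each of the at most $K$ pieces gives $R_5$ in time $KT\cdot\poly(\size N)$.
\end{proof}

If the enumeration is simply run to its end, the same procedure computes $R\in\{R_5,R_6\}$ in time $R^{(1/4+o(1))\log R}\poly(\size N)$.

\section{Counting regions: a matching lower bound}\label{sec:lower}

By Theorem~\ref{thm:extremal}, an algorithm that lists all cells cannot be polynomial in $R_6$. We now show that, under ETH, no other algorithm can be either.

\begin{theorem}\label{thm:lower}
Assume ETH. There is a constant $\delta>0$ such that the following holds for ReLU networks with one hidden layer and for both $i=5$ and $i=6$. No algorithm decides whether $R_i>K$ in time $K^{\delta\log K}\poly(\size N)$, and no algorithm computes $R_i$ in time $R_i^{\delta\log R_i}\poly(\size N)$.
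\end{theorem}

We reduce from the following problem.

\textsc{Binary CSP}\\
\textbf{Input:} Integers $k,M\ge2$ and relations $E_{ij}\subseteq\{0,\dots,M-1\}^2$ for $i,j\in[k]$, where each $E_{ii}$ contains only pairs of equal values.\\
\textbf{Question:} Is there an $\alpha\in\{0,\dots,M-1\}^k$ with $(\alpha_i,\alpha_j)\in E_{ij}$ for all $i,j\in[k]$?

\begin{theorem}\label{thm:reduction}
From an instance of \textsc{Binary CSP}, one can compute in time $2^{O(\log^2k)}\poly(M)$ a ReLU network with one hidden layer, input dimension $k+3$, and encoding size $\poly(k,M)$, such that
\[
R_5=R_6\le2^{O(k)}M^2,
\]
and the instance has a solution if and only if $R_6$ is not divisible by $3$.
\end{theorem}

\textbf{Proof idea.}
We represent each of the $k^2$ constraints by a function of one linear form that has plateaus at heights $1$ and $-1$, joined by short ramps. The sum of these functions has the constant $k^2$ as a piece exactly if there is a solution.

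Two difficulties remain. First, if all $k^2$ ramps could meet in a point, the obvious bound on the number of gradients would be $2^{O(k\log k)}$, which is too large for a tight result. We choose the widths of the plateaus so that at most $4k$ ramps meet anywhere. Second, we have to detect one particular piece without knowing how many others there are. We arrange that $-k^2$ and $k^2$ are the only two pieces that can differ by the constant $2k^2$. Adding a ramp of height $2k^2$ in a new variable then triples the number of pieces, except for one coincidence if there is a solution.

\subsection{The construction}

For $e=(i,j)\in[k]^2$, let
\[
\ell_e(x)=x_i+Mx_j,\qquad S_e=\{a+Mb:(a,b)\in E_{ij}\}\subseteq\{0,\dots,M^2-1\}.
\]
By uniqueness of base-$M$ expansions, $\alpha\in\{0,\dots,M-1\}^k$ is a solution if and only if $\ell_e(\alpha)\in S_e$ for all $e$.

Put $h=\lceil\log(2k)\rceil$. We choose positive integer \emph{radii} $\rho_e$ such that
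\begin{equation}\label{eq:radii}
\sum_{e\in I}\pm\rho_e\ne0\qquad\text{for all $I\subseteq[k]^2$ with $1\le|I|\le2h$ and all choices of signs.}
\end{equation}
To do so, go through the indices in any order. Let $\rho_e$ be the smallest positive integer that is not a signed sum of fewer than $2h$ earlier radii. There are at most $(2k^2+1)^{2h-1}$ such sums. The radii and the time needed to find them are therefore bounded by $2^{O(\log^2k)}$.

Let $P=4k^2+1$ and $Q=1+2\sum_e\rho_e$. The \emph{centers} of $e$ are the numbers $P(Qs\pm\rho_e)$ with $s\in S_e$. They are multiples of $P$. Since $\rho_e<Q/2$, the intervals $[P(Qs-\rho_e),P(Qs+\rho_e)]$ for $s\in S_e$ are pairwise disjoint. The function
\[
\clip(t)=\max(0,t+1)-\max(0,t-1)-1
\]
truncates $t$ to $[-1,1]$. Define
\begin{align*}
\tau_e(t)&=-1+\sum_{s\in S_e}\Big(\clip\big(t-P(Qs-\rho_e)\big)-\clip\big(t-P(Qs+\rho_e)\big)\Big),\\
f(x)&=\sum_{e\in[k]^2}\tau_e(\ell_e(x)),\qquad x\in\RR^k .
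\end{align*}
If $|t-c|<1$ for a center $c$ of $e$, then $\tau_e(t)=\pm(t-c)$, with a sign that depends only on $c$. For all other $t$, we have $\tau_e(t)=1$ if $|t-PQs|<P\rho_e$ for some $s\in S_e$, and $\tau_e(t)=-1$ otherwise.

We say that $e$ is \emph{steep} at $x$ if $|\ell_e(x)-c_e|<1$ for some center $c_e$ of $e$.

\begin{lemma}\label{lem:steep}
At every point $x\in\RR^k$, at most $4k$ indices are steep.
\end{lemma}
\begin{proof}
Regard each steep index $(i,j)$ as an edge between $i$ in a left copy of $[k]$ and $j$ in a right copy. Suppose that this bipartite graph on $2k$ vertices has more than $4k$ edges. Repeatedly deleting vertices of degree at most two removes at most $4k$ edges, so it leaves a nonempty subgraph of minimum degree at least three. From any vertex of this subgraph there are at least $3\cdot2^{h-1}>2k$ non-backtracking walks of length $h$. Two of them have the same endpoint. Hence there is a cycle $e_1,\dots,e_q$ with $q\le2h$. Its length $q$ is even and at most $2k$.

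In the sum $\sum_{\nu=1}^q(-1)^\nu\ell_{e_\nu}(x)$, the two contributions of each vertex of the cycle cancel, so the sum is zero. Therefore
\[
\Big|\sum_{\nu=1}^q(-1)^\nu c_{e_\nu}\Big|<q<P .
\]
All centers are multiples of $P$, so this alternating sum of centers is zero. Dividing by $P$ and reducing modulo $Q$ shows that a signed sum of $\rho_{e_1},\dots,\rho_{e_q}$ is divisible by $Q$. Its absolute value is less than $Q$, so it is zero. This contradicts \eqref{eq:radii}.
\end{proof}

Every piece $g$ of $f$ agrees with $f$ near some point $x$ at which no $\ell_e(x)$ has distance exactly $1$ from a center of $e$. For such a point,
\begin{equation}\label{eq:piece}
g=\sum_{e\text{ steep at }x}\pm(\ell_e-c_e)+\lambda,\qquad\text{where}\quad\lambda=\sum_{e\text{ not steep at }x}\tau_e(\ell_e(x)).
\end{equation}
Here $\lambda$ is an integer in $[-k^2,k^2]$, and the constant term of $g$ is congruent to $\lambda$ modulo $P$.

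\begin{lemma}\label{lem:few}
The function $f$ has at most $2^{O(k)}M^2$ pieces.
\end{lemma}
\begin{proof}
By \eqref{eq:piece} and Lemma~\ref{lem:steep}, the gradient of a piece has the form $v+Mv'$ with $v,v'\in\ZZ^k$ and $\|v\|_1,\|v'\|_1\le4k$. There are at most $2^k\binom{5k}{k}\le2^{6k}$ choices for each of $v$ and $v'$. The constant term is an integer of absolute value at most $4kPQM^2+k^2\le2^{O(\log^2k)}M^2$.
\end{proof}

\begin{lemma}\label{lem:collision}
The number of pieces $g\in\cA(f)$ with $g+2k^2\in\cA(f)$ is $1$ if the instance has a solution, and $0$ otherwise.
\end{lemma}
\begin{proof}
If $\alpha$ is a solution, then $f$ equals $k^2$ near the point $PQ\alpha$. Also, $f$ equals $-k^2$ wherever all coordinates are sufficiently negative. So $g=-k^2$ has the stated property.

Conversely, suppose that $g$ and $g'=g+2k^2$ are pieces. Represent them as in \eqref{eq:piece}, with points $x,x'$ and integers $\lambda,\lambda'$. Then $\lambda'-\lambda\equiv2k^2\pmod P$. Since $|\lambda'-\lambda|\le2k^2$ and $P=4k^2+1$, this forces $\lambda=-k^2$ and $\lambda'=k^2$. In particular, no index is steep at $x$ or at $x'$. Thus $g$ is the constant $-k^2$, and there is at most one such piece.

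It remains to extract a solution. We have $\tau_e(\ell_e(x'))=1$ for all $e$. For $\xi=x'/(PQ)$, there are therefore $s_e\in S_e$ with
\[
|\ell_e(\xi)-s_e|<\rho_e/Q<1/2 .
\]
For $e=(i,i)$, we have $s_e=(M+1)\alpha_i$ for some $\alpha_i\in\{0,\dots,M-1\}$, and so $|\xi_i-\alpha_i|<1/(2(M+1))$. It follows that $|\ell_e(\xi)-\ell_e(\alpha)|<1/2$ for every $e$. The integers $\ell_e(\alpha)$ and $s_e$ thus differ by less than $1$ and are equal. Hence $\alpha$ is a solution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\chi=1$ if the instance has a solution, and $\chi=0$ otherwise. Consider
\[
G(x,y)=f(x)+\max(0,y)-\max(0,y-2k^2).
\]
Its pieces are the functions $g$, $g+y$, and $g+2k^2$ for $g\in\cA(f)$. Only a function of the first kind and one of the third kind can coincide. Lemma~\ref{lem:collision} therefore gives $R_6(G)=3|\cA(f)|-\chi$. We output the network for the function $\hat G$ from Lemma~\ref{lem:connect}, which satisfies
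\[
R_5=R_6=12|\cA(f)|-4\chi .
\]
This number is divisible by $3$ exactly if $\chi=0$, and it is at most $2^{O(k)}M^2$ by Lemma~\ref{lem:few}. The network has $k+3$ inputs and at most $4k^2M^2+4$ hidden neurons. Its parameters are integers with $O(\log^2k+\log M)$ bits. Apart from the choice of the radii, the construction takes time $\poly(k,M)$.
\end{proof}

\subsection{Consequences under the Exponential Time Hypothesis}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the usual grouping argument (see \cite[Chapter 14]{cygan}). Let $\phi$ be a 3-SAT formula with $m\ge2$ clauses, and put $k=\lceil\sqrt m\rceil$ and $M=2^{3k}$. Split the clauses into $k$ groups of at most $k$ clauses each. A group contains at most $3k$ variables, so a number in $\{0,\dots,M-1\}$ encodes an assignment to them, with surplus bits ignored. Let $E_{ii}$ consist of the pairs $(a,a)$ for which $a$ satisfies group $i$. For $i\neq j$, let $E_{ij}$ consist of the pairs that agree on the variables shared by groups $i$ and $j$. This instance has a solution if and only if $\phi$ is satisfiable.

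Apply Theorem~\ref{thm:reduction}. In time $2^{O(k)}$, we obtain a network $N_\phi$ with $\size{N_\phi}\le2^{O(k)}$ and $R_5=R_6\le2^{ck}$, where $c\in\mathbb N$ is an absolute constant. Binary search finds this number with $O(k)$ calls to \textsc{$K$-region-decision}, each with $K\le2^{ck}$. Its residue modulo $3$ tells us whether $\phi$ is satisfiable. Either of the two algorithms excluded by the theorem would thus solve 3-SAT in time
\[
2^{\delta c^2k^2+O(k)}=2^{\delta c^2m+O(\sqrt m)} .
\]
For $\delta=\eta/(2c^2)$, with $\eta$ as in Section~\ref{sec:prelim}, this contradicts ETH.
\end{proof}

We can now say how far the polynomial-time result for $K=1$ extends.

\begin{corollary}\label{cor:threshold}
Let $\kappa:\mathbb N\to\mathbb N_{\ge1}$. Consider \textsc{$K$-region-decision} for one hidden layer and for $R_5$ or $R_6$, restricted to inputs with $K\le\kappa(\size N)$. If $\log\kappa(s)=O(\sqrt{\log s})$, it can be solved in polynomial time. If $\log\kappa(s)=\omega(\sqrt{\log s})$, it cannot be solved in polynomial time unless ETH fails.
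\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:algorithm}. For the second, suppose that there is an algorithm whose running time is a polynomial of degree $d\geq 1$, and fix a rational $\varepsilon$ with $0<\varepsilon<\eta/d$. Add neurons with zero weights to $N_\phi$ until its encoding size $s$ satisfies $2^{\varepsilon k^2}\le s\le2^{\varepsilon k^2+O(k)}$. This does not change the function. For large $k$, we have $\log\kappa(s)\ge(c/\sqrt\varepsilon)\sqrt{\log s}\ge ck$, so every query of the binary search is admissible. The search solves 3-SAT in time $2^{d\varepsilon m+O(\sqrt m)}$, contradicting ETH.
\end{proof}

\begin{corollary}\label{cor:intermediate}
Consider \textsc{$K$-region-decision} for one hidden layer with $K$ written in unary. For $R_6$, it belongs to NP. Assuming ETH, it is neither in P nor NP-hard, for both $R_5$ and $R_6$.
\end{corollary}
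\begin{proof}
The sign vectors of $K+1$ cells with pairwise different pieces certify $R_6>K$. A polynomial-time algorithm would contradict Theorem~\ref{thm:lower}. NP-hardness, combined with Theorem~\ref{thm:algorithm}, would give an algorithm for 3-SAT with running time $2^{O(\log^2m)}$.
\end{proof}

\section{Conclusion}

For networks with one hidden layer, the six definitions of a linear region fall into two groups. For four of them, a small number of regions makes counting easy. For affine regions and closed connected regions, it reduces the cost to $K^{O(\log K)}$, and under ETH only the constant in the exponent can be improved. Behind this lies the fact that $K$ affine functions can be spread over $K^{(1/4+o(1))\log K}$ cells, and no more.

Several questions remain open. The constant $1/4$ is optimal for the number of cells, but we do not know whether it is optimal for the running time. Our reduction depends on the exact number of regions and uses several queries. Does the lower bound persist if one only has to distinguish $R_6\le K$ from $R_6\ge2K$? Finally, does a quasi-polynomial bound like Theorem~\ref{thm:extremal} hold for a single layer of maxout units of bounded rank?

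\begin{thebibliography}{99}

\bibitem{avisfukuda}
D.~Avis and K.~Fukuda.
Reverse search for enumeration.
\emph{Discrete Applied Mathematics}, 65:21--46, 1996.

\bibitem{brunck}
F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade, and A.~Yehudayoff.
Two ReLU layers is all you need.
arXiv:2610.28587, 2026.

\bibitem{cygan}
M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh.
\emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{FGT}
S.~Fenner, R.~Gurjar, and T.~Thierauf.
Bipartite perfect matching is in quasi-NC.
In \emph{STOC}, 2016.

\bibitem{froese}
V.~Froese, M.~Grillo, C.~Hertrich, and M.~Stargalla.
Parameterized hardness of zonotope containment and neural network verification.
arXiv:2509.22849. Preliminary version in \emph{ICLR}, 2026.

\bibitem{FSTT}
K.~Fukuda, S.~Saito, A.~Tamura, and T.~Tokuyama.
Bounding the number of $k$-faces in arrangements of hyperplanes.
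\emph{Discrete Applied Mathematics}, 31:151--165, 1991.

\bibitem{he}
J.~He, L.~Li, J.~Xu, and C.~Zheng.
ReLU deep neural networks and linear finite elements.
\emph{Journal of Computational Mathematics}, 38:502--527, 2020.

\bibitem{IP}
R.~Impagliazzo and R.~Paturi.
On the complexity of $k$-SAT.
\emph{Journal of Computer and System Sciences}, 62:367--375, 2001.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{KKS}
J.~Kahn, J.~Koml\'os, and E.~Szemer\'edi.
On the probability that a random $\pm1$-matrix is singular.
\emph{Journal of the American Mathematical Society}, 8:223--240, 1995.

\bibitem{montufar}
G.~Mont\'ufar, R.~Pascanu, K.~Cho, and Y.~Bengio.
On the number of linear regions of deep neural networks.
In \emph{NeurIPS}, 2014.

\bibitem{odlyzko}
A.~M. Odlyzko.
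On subspaces spanned by random selections of $\pm1$ vectors.
\emph{Journal of Combinatorial Theory, Series A}, 47:124--133, 1988.

\bibitem{PY}
C.~H. Papadimitriou and M.~Yannakakis.
On limited nondeterminism and the complexity of the V-C dimension.
\emph{Journal of Computer and System Sciences}, 53:161--170, 1996.

\bibitem{radacerny}
M.~Rada and M.~\v{C}ern\'y.
A new algorithm for enumeration of cells of hyperplane arrangements and a comparison with Avis and Fukuda's reverse search.
\emph{SIAM Journal on Discrete Mathematics}, 32:455--473, 2018.

\bibitem{SHR}
M.~Stargalla, C.~Hertrich, and D.~Reichman.
The computational complexity of counting linear regions in ReLU neural networks.
arXiv:2505.16716. Preliminary version in \emph{NeurIPS}, 2025. Statement numbers refer to the extended version.

\bibitem{wang}
Y.~Wang.
Estimation and comparison of linear regions for ReLU networks.
In \emph{IJCAI}, 2022.

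\bibitem{zanotti}
L.~Zanotti.
Bounds on the number of pieces in continuous piecewise affine functions.
arXiv:2503.09525, 2025.

\bibitem{zuev}
Yu.~A. Zuev.
Asymptotics of the logarithm of the number of threshold functions of the algebra of logic.
\emph{Soviet Mathematics Doklady}, 39:512--513, 1989.

\end{thebibliography}
\end{document}
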